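# Extended formulations for convex envelopes over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Over a box, the simultaneous convex hull of a component-wise concave function and all multilinear monomials is described by a simplex and one linear inequality. We ask what replaces the monomials over an arbitrary polytope and show that its Wachspress coordinates do: every continuous function that is concave on all segments parallel to the edges lies above its Wachspress interpolant. No finite-dimensional formulation of this kind exists for other convex bodies, or for a closed set of concavity directions that misses an edge direction. The same coordinates serve for all projective transforms of edge-concave functions at once. Consequently, a sum of ratios of quadratic and positive affine functions has a vertex-polyhedral convex envelope whenever each ratio is concave on the edges of the polytope, although such a sum can have a strict local minimum in the interior.

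**Keywords** Convex envelope · Edge-concave functions · Extended formulation · Wachspress coordinates · Simultaneous convexification · Sums of ratios

## 1 Introduction

The bounds used in global optimization come from convex underestimators, and the strongest underestimator of a function $f$ over a convex body $K\subseteq\mathbf R^n$ is its convex envelope $\mathrm{vex}_K[f]$. Even a polyhedral envelope can be hard to write down, since its pieces depend on $f$ through a subdivision of the domain (e.g., see [7]). Additional variables can remove this difficulty.

Throughout, all functions are continuous. A *lifting* is a map $\phi:K\to\mathbf R^k$ such that $x$ is an affine function of $\phi(x)$. The set

$$\mathcal U_f^\phi:=\operatorname{conv}\{(\phi(x),\mu)\mid x\in K,\ \mu\ge f(x)\}$$

projects onto the epigraph of $\mathrm{vex}_K[f]$. We say that $\phi$ *linearizes* $f$ if there is an affine function $L$ with

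$$\mathcal U_f^\phi=\{(z,\mu)\mid z\in\operatorname{conv}\phi(K),\ \mu\ge L(z)\}.\tag{1}$$

Ballerstein and Michaels [1, Thm. 1], building on the Reformulation–Linearization Technique (RLT) [9,10], showed that over a box the vector of all multilinear monomials linearizes every component-wise concave function. The reason is that such a function lies above its multilinear interpolant.

The goal of this paper is to find out what takes the place of the monomials when the domain is a general polytope $P$ with vertex set $V$. We consider two classes of functions.

**Class 1:** $f$ is *edge-concave* [12], i.e., concave on every segment in $P$ that is parallel to an edge of $P$.

**Class 2:** $f$ is a finite sum of projective transforms of edge-concave functions, with a possibly different transformation for each summand (see Sect. 3.1).

Class 2 contains Class 1. It also contains each sum $\sum_k q_k/\ell_k$ in which the $q_k$ are quadratic, the $\ell_k$ are affine and positive on $P$, and every ratio is concave on the edges of $P$.

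The answer is given by the *Wachspress coordinates* $w_v(x)$, $v\in V$, known from finite elements and geometric modeling [15,17]. For a simple polytope, $w_v$ is proportional to the product of the constraints that are slack at $v$, which is an RLT product. We prove in Theorems 1 and 5 that

$$f(x)\ \ge\ W_f(x):=\sum_{v\in V}w_v(x)f(v)\qquad\text{for all }x\in P\tag{2}$$

holds for both classes. Hence $w$ linearizes all these functions. Theorem 3 shows that $w$ is universal: if any lifting linearizes all functions that are concave along a given closed set of directions, then the domain is a polytope and $w$ does so too, in the least possible dimension.

For concave $f$, inequality (2) holds with any barycentric coordinates. Tawarmalani [14] uses this to build relaxation hierarchies from rational coordinates. For edge-concave $f$ the choice matters (see Example 1). Tardella [12] proved that functions of Class 1 have a *vertex-polyhedral* envelope, i.e., one determined by the values at the vertices. Repeated splitting along edge directions also gives multipliers that do not depend on $f$, which are inclusion certificates in the sense of [13]. However, these depend on the chosen directions and are in general defined only piecewise. For a single ratio, a projective transformation reduces convexification to the case without a denominator [4]. Neither argument applies to a sum with different denominators, which need not have any direction of concavity at a given point (see Example 3). To our knowledge, inequality (2) is new for both classes on general polytopes, and so is the vertex polyhedrality of Class 2.

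The proof combines two known ideas. The first is an equilibrium condition on the edge graph, due to Izmestiev [5], whose relation to Wachspress coordinates is worked out by Winter [18]. It can be viewed as a discrete counterpart of the Stein kernels of Fathi [3], and for quadratic $f$ it yields (2) by linear algebra. The second is to express the interpolation error by derivatives along the edges, as Waldron [16] did for simplices.

Section 2 treats Class 1 and determines the domains and directions for which a formulation (1) exists. Section 3 deals with Class 2 and with functions of additional variables. Two technical lemmas are proved in the Appendix.

## 2 Wachspress-based formulations for the convex envelope of edge-concave functions

In Sect. 2.1 we prove inequality (2) for Class 1 and derive the extended formulation. In Sect. 2.2 we compare the resulting lifting with all other liftings.

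### 2.1 Polyhedral extended formulations for edge-concave functions

Let $P\subseteq\mathbf R^n$, $n\ge1$, be a full-dimensional polytope with irredundant description $s_i(x):=b_i-a_i^\top x\ge0$, $i=1,\dots,m$. We denote its edge set by $E$ and write $u\sim v$ if $uv\in E$. Let $\Delta_V\subseteq \mathbf R^V$ be the standard simplex, with vertices $e_v$. *Barycentric coordinates* are a continuous map $\lambda:P\to\Delta_V$ with $\sum_v\lambda_v(x)v=x$. They necessarily satisfy $\lambda(v)=e_v$.

Let $N_v$ be the outer normal cone of $P$ at $v$. For $x\in\operatorname{int}P$, we set

$$\rho_x(\xi):=\exp\Big(-\max_{p\in P}\xi^\top(p-x)\Big),\qquad \Omega_v(x):=\int_{N_v}\rho_x(\xi)\,d\xi,\qquad w_v(x):=\frac{\Omega_v(x)}{\Omega(x)},$$

where $\Omega:=\sum_v\Omega_v$. As $\Omega_v(x)$ is $n!$ times the volume of $N_v\cap(P-x)^\circ$, this is the cone volume definition of the Wachspress coordinates [6]. Split $N_v$ into simplicial cones $\operatorname{cone}\{a_i\mid i\in B\}$, $B\in\mathcal B_v$. Substituting $\xi=\sum_{i\in B}t_ia_i$ in each of them gives

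$$\Omega_v(x)=\sum_{B\in\mathcal B_v}\frac{|\det(a_i)_{i\in B}|}{\prod_{i\in B}s_i(x)}.\tag{3}$$

Thus $w$ is rational on $\operatorname{int}P$. It extends continuously to $P$ (see Lemma 3 in the Appendix). If $P$ is simple, the sum in (3) has one term. If $P$ is a box, the $w_v$ are the normalized bound-factor products and $W_f$ is the multilinear interpolant of $f$.

We need the following known lemma, for which we include a short proof.

**Lemma 1** ([5], see also [18, Thm. 3.3 and Cor. 3.6]) *For each $x\in\operatorname{int}P$ there are weights $\gamma_{uv}=\gamma_{vu}>0$, $uv\in E$, such that $\lambda=w(x)$ satisfies*

$$\sum_{u\sim v}\gamma_{uv}(u-v)=\lambda_v\,(x-v)\qquad\text{for all }v\in V.\tag{4}$$

*Proof* The facets of $N_v$ are the cones $N_u\cap N_v$, $u\sim v$, with outer unit normals $(u-v)/\|u-v\|$. On $N_v$ we have $\rho_x(\xi)=\exp(\xi^\top(x-v))$, so that $\nabla\rho_x=\rho_x\cdot(x-v)$. As $x$ is an interior point, $\rho_x$ decays exponentially. The divergence theorem gives

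$$\Omega_v(x)(x-v)=\sum_{u\sim v}\frac{u-v}{\|u-v\|}\int_{N_u\cap N_v}\rho_x\,d\sigma,$$

where $\sigma$ is the $(n-1)$-dimensional volume (the counting measure if $n=1$). Hence the weights

$$\gamma_{uv}:=\frac1{\Omega(x)\|u-v\|}\int_{N_u\cap N_v}\rho_x\,d\sigma$$

have the required properties. □

Summing (4) over $v$ shows that $\sum_vw_v(x)v=x$. The next lemma is the central step. It contracts $P$ to the point $x$ and uses that all intermediate polytopes have the same edge directions.

**Lemma 2** *Let $x\in\operatorname{int}P$ and $\lambda\in\Delta_V$, and assume that (4) holds with weights $\gamma_{uv}=\gamma_{vu}\ge0$. If $f$ is edge-concave on $P$, then*

$$G(t):=\sum_{v\in V}\lambda_v\,f\big(x+t(v-x)\big)$$

*is nonincreasing on $[0,1]$. In particular, $f(x)\ge\sum_v\lambda_vf(v)$.*

*Proof* Write $v^t:=x+t(v-x)$, and assume first that $f$ is continuously differentiable. We apply (4) and collect the two terms belonging to each edge:

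$$\begin{aligned}
G'(t)&=\sum_{v\in V}\lambda_v\nabla f(v^t)^\top(v-x)
=-\sum_{v\in V}\sum_{u\sim v}\gamma_{uv}\nabla f(v^t)^\top(u-v)\\
&=\sum_{uv\in E}\gamma_{uv}\big(\nabla f(u^t)-\nabla f(v^t)\big)^\top(u-v).
\end{aligned}\tag{5}$$

Since $u^t-v^t=t(u-v)$, the function $f$ is concave on $[v^t,u^t]$. Its derivative in direction $u-v$ is therefore not larger at $u^t$ than at $v^t$. Thus every term in the last sum is nonpositive.

For continuous $f$, fix $\tau<1$ and let $P_\tau:=x+\tau(P-x)\subseteq\operatorname{int}P$. Let $f_\varepsilon$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\varepsilon$ around the origin. For small $\varepsilon$, the function $f_\varepsilon$ is defined and smooth on a convex neighborhood of $P_\tau$. Being an average of translates of $f$, it is concave there along all edge directions. Hence (5) shows that $\sum_v\lambda_vf_\varepsilon(v^t)$ is nonincreasing on $[0,\tau]$. The claim follows by letting $\varepsilon\to0$ and then $\tau\to1$. □

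**Theorem 1** *Every edge-concave function $f$ on a polytope $P$ satisfies $f\ge W_f$. Moreover, if $f$ is any twice continuously differentiable function on a neighborhood of $P$ and $x\in\operatorname{int}P$, then*

$$f(x)-W_f(x)=-\sum_{uv\in E}\gamma_{uv}\int_0^1\!\!\int_0^1 t\,(u-v)^\top\nabla^2f\big(x+t(v-x)+st(u-v)\big)(u-v)\,ds\,dt,\tag{6}$$

*with the positive weights $\gamma_{uv}$ of Lemma 1.*

*Proof* Lemmas 1 and 2 give the inequality on $\operatorname{int}P$, and continuity extends it to $P$. Identity (5) does not use concavity. We write each difference of gradients in (5) as an integral over $[v^t,u^t]$ and integrate over $t\in[0,1]$. As $G(0)=f(x)$ and $G(1)=W_f(x)$, this gives (6). □

On a simplex we have $\gamma_{uv}=w_u(x)w_v(x)$, and (6) is the error formula of Waldron [16].

**Theorem 2** *Let $f$ be a function on a polytope $P$. Then*

$$\mathcal U_f^w=\Big\{(z,\mu)\ \Big|\ z\in\Delta_V,\ \mu\ge\sum_{v\in V}z_vf(v)\Big\}\tag{7}$$

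*if and only if $f\ge W_f$ on $P$. In particular, $w$ linearizes every edge-concave function.*

*Proof* The right-hand side is the convex hull of the rays $\{(e_v,\mu)\mid\mu\ge f(v)\}$. These lie in $\mathcal U_f^w$ because $w(v)=e_v$. Conversely, the right-hand side is convex, and it contains all points $(w(x),\mu)$ with $\mu\ge f(x)$ if and only if $f\ge W_f$. The last statement follows from Theorem 1 and $\operatorname{conv}w(P)=\Delta_V$. □

The same proof applies to several functions with $f_j\ge W_{f_j}$. Their simultaneous convex hull with $w$ is given by $\Delta_V$ and one inequality for each function.

*Example 1* Let $P$ be the trapezoid with vertices $(0,0)$, $(2,0)$, $(1,1)$, $(0,1)$. In this order, Eq. (3) gives

$$w(x)=\frac1{2-x_2}\Big((1-x_2)(2-x_1-x_2),\ \ x_1(1-x_2),\ \ x_1x_2,\ \ x_2(2-x_1-x_2)\Big).$$

Up to an affine change of variables, the lifting is $(x_1,\,x_2,\,x_1x_2/(2-x_2))$. The last entry takes over the role that $x_1x_2$ has on a square.

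Other generalizations of the multilinear weights can fail. The maximum entropy coordinates [11] have the form $\lambda_v\propto\exp(\theta^\top v)$ and agree with $w$ on boxes. At $x=(6/37,20/37)$ they equal $(16,1,4,16)/37$. The function $f(x)=x_1x_2$ is edge-concave on $P$, but

$$f(x)=\frac{120}{1369}<\frac{148}{1369}=\sum_v\lambda_vf(v).$$

*Example 2* Let $P=\{x\in[0,1]^n\mid\sum_jx_j\le k\}$ for an integer $1\le k<n$. The vertices correspond to the sets $S$ with $|S|\le k$. For $|S|<k$ the normal cone is an orthant. For $|S|=k$ it is given by $\tau:=\min_{j\in S}\xi_j\ge0$ and $\xi_j\le\tau$, $j\notin S$. Integration yields

$$w_S(x)\ \propto\ \prod_{j\in S}x_j\prod_{j\notin S}(1-x_j)\cdot\begin{cases}k-\sum_{j=1}^nx_j,&\text{if }|S|<k,\\[2pt] \sum_{j\in S}(1-x_j),&\text{if }|S|=k.\end{cases}$$

So each bound-factor product is corrected by one affine factor. For $|S|=k$ these are the weights of Sampford [8]. The edges of $P$ have directions $e_i$ and $e_i-e_j$. Theorem 2 thus covers, for instance, all twice continuously differentiable component-wise concave functions with nonnegative mixed second derivatives.

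### 2.2 Domains and directions that admit a linearizing lifting

Let $K\subseteq\mathbf R^n$ be a convex body, i.e., a compact convex set with nonempty interior, and let $\mathcal D$ be a set of unit vectors. A function on $K$ is *$\mathcal D$-concave* if it is concave on every segment parallel to a vector in $\mathcal D$. The next theorem shows that Theorem 2 covers every case in which a formulation (1) is available for such a class.

**Theorem 3** *Let $K$ be a convex body and let $\mathcal D$ be closed. The following are equivalent.*

1. *Some lifting linearizes all $\mathcal D$-concave functions on $K$.*
2. *$K$ is a polytope, and each of its edges is parallel to a vector in $\mathcal D$.*

*In this case $w$ is such a lifting. Every such lifting has at least $|V|-1$ components, and this number is attained by omitting one component of $w$.*

*Proof* If statement 2 holds, then $\mathcal D$-concave functions are edge-concave and Theorem 2 applies. One component of $w$ can be omitted since $\sum_vw_v=1$.

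Assume that $\phi:K\to\mathbf R^k$ is as in statement 1. By Lemma 4 in the Appendix, $K=\operatorname{conv}X$ for a set $X$ with $|X|\le k+1$. Hence $K$ is a polytope and $k\ge|V|-1$. The lemma also provides convex multipliers $\lambda_p(x)$, $p\in X$, with $\sum_p\lambda_p(x)p=x$ and

$$f(x)\ge\sum_{p\in X}\lambda_p(x)f(p)\tag{8}$$

for all $\mathcal D$-concave $f$.

Suppose that an edge $[u,v]$ with unit direction $e$ is not parallel to any vector in $\mathcal D$. As $\mathcal D$ is closed, there is a $\theta<1$ with $(e^\top d)^2\le\theta$ for all $d\in\mathcal D$. Then $f(x):=(e^\top x)^2-\theta\|x\|^2$ is $\mathcal D$-concave and strictly convex on $[u,v]$. Choose $x\in[u,v]\setminus X$. Since the edge is a face, $\lambda(x)$ is supported on $X\cap[u,v]$. Strict convexity now contradicts (8). □

One may ask whether the denominators in $w$ can be avoided, and whether $w$ is the only choice. Both questions have the same answer. We use a theorem of Baumbach and Winter [2, Thm. 1.2], which states that a polytope has polynomial barycentric coordinates if and only if it is affinely equivalent to a product of simplices.

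**Theorem 4** *For a polytope $P$, the following are equivalent.*

1. *$P$ is affinely equivalent to a product of simplices.*
2. *Some polynomial lifting linearizes all edge-concave functions on $P$.*
3. *The only barycentric coordinates $\lambda$ with $f\ge\sum_v\lambda_vf(v)$ for all edge-concave $f$ are $\lambda=w$.*

*Proof* Assume statement 1. For each vertex $v$, let $\beta_v$ be the product of the corresponding barycentric coordinates of the factors. Then $\beta_v(v)=1$, and $\beta_v$ vanishes at all other vertices. Each edge direction belongs to a single factor, so both $\beta_v$ and $-\beta_v$ are edge-concave. Any $\lambda$ as in statement 3 therefore satisfies $\lambda_v=\beta_v$. By Theorem 1 this applies to $w$ as well, which proves statement 3.

Assume statement 3 and fix an edge direction $e$. Let $p=x-\alpha(x)e$ and $q=x+\beta(x)e$ be the endpoints of the chord of $P$ through $x$ in direction $e$. The functions $\alpha,\beta\ge0$ are minima of finitely many affine functions and hence continuous. Define

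$$\lambda(x):=\frac{\beta(x)\,w(p)+\alpha(x)\,w(q)}{\alpha(x)+\beta(x)},$$

and $\lambda(x):=w(x)$ if $p=q$. These are barycentric coordinates. Concavity on the chord and Theorem 1, applied at $p$ and $q$, give $f(x)\ge\sum_v\lambda_v(x)f(v)$ for all edge-concave $f$. Thus $\lambda=w$, which means that $w$ is affine on every chord in direction $e$.

The edge directions contain a basis of $\mathbf R^n$. In the coordinates of this basis, $w$ is multilinear on a small box in $\operatorname{int}P$. Being rational, $w$ is then a polynomial map, and statement 2 follows from Theorem 2.

Finally, assume statement 2. Lemma 4 shows that $P$ has polynomial barycentric coordinates, and [2, Thm. 1.2] gives statement 1. □

For all other polytopes, $w$ is still distinguished by its degree. Among rational barycentric coordinates written over a common denominator, it is the only system whose numerators have the minimal degree $m-n$ (Warren; see [2, Thms. 2.9 and 3.10]).

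## 3 Extended formulations for further classes of nonlinear functions

In Sect. 3.1 we show that the formulation (7) remains valid for Class 2. In Sect. 3.2 we allow additional variables on which both the function and the polytope depend. Section 3.3 relates the results to available formulations.

### 3.1 Class 2 and sums of ratios

Let $\ell$ be affine and positive on $P$. To each edge $uv$ we assign a family of lines:

- If $\ell(u)\ne\ell(v)$, the line through $u$ and $v$ meets the hyperplane $\{\ell=0\}$ in a point $z_{uv}$. The family consists of all lines through $z_{uv}$.
- If $\ell(u)=\ell(v)$, the family consists of all lines parallel to the edge.

We call $f$ *$\ell$-edge-concave* if it is concave on the intersection of $P$ with each line of each family. For constant $\ell$ this is edge-concavity. Class 2 consists of all finite sums $\sum_kf_k$ such that $f_k$ is $\ell_k$-edge-concave for some positive affine $\ell_k$.

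The following proof rests on the known fact that Wachspress coordinates are compatible with projective maps. We verify what we need directly from (4).

**Theorem 5** *Every function $f$ of Class 2 satisfies $f\ge W_f$. Hence $\mathcal U_f^w$ is given by (7), the envelope $\mathrm{vex}_P[f]$ is vertex-polyhedral, and $f$ attains its minimum at a vertex of $P$.*

*Proof* As $W_f$ is linear in $f$, it suffices to treat one $\ell$-edge-concave function. By continuity, we only need to consider a point $x\in\operatorname{int}P$. After translating $P$ and scaling $\ell$, we may assume that $x=0$ and $\ell(p)=1+a^\top p$.

The projective map $T(p):=p/\ell(p)$ takes $P$ bijectively onto a polytope $Q$ with $0\in\operatorname{int}Q$. It preserves segments, vertices and edges. Define $g$ on $Q$ by $g(T(p)):=f(p)/\ell(p)$.

We first show that $g$ is edge-concave. For $r=(1-s)p+sq$ and $s':=s\,\ell(q)/\ell(r)$, we have $T(r)=(1-s')T(p)+s'T(q)$ and

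$$g(T(r))-(1-s')g(T(p))-s'g(T(q))=\frac{f(r)-(1-s)f(p)-sf(q)}{\ell(r)}.\tag{9}$$

So $f$ is concave on $[p,q]$ if and only if $g$ is concave on $[T(p),T(q)]$. The latter segment has direction $\ell(p)q-\ell(q)p$.

- If $\ell(p)\ne\ell(q)$, this vector is a multiple of the point $z$ in which the line through $p$ and $q$ meets $\{\ell=0\}$, and $a^\top z=-1$.
- If $\ell(p)=\ell(q)$, it is a multiple of $q-p$, and $a^\top(q-p)=0$.

Hence $[T(p),T(q)]$ is parallel to the edge $[T(u),T(v)]$ exactly if the line through $p$ and $q$ belongs to the family of $uv$. Thus $g$ is edge-concave on $Q$.

Next, let $\gamma_{uv}$ be the weights of Lemma 1 for $P$ at $0$, and set

$$\lambda_v:=w_v(0)\,\ell(v),\qquad\gamma'_{uv}:=\gamma_{uv}\,\ell(u)\ell(v).$$

Then $\lambda\in\Delta_V$, because $\sum_vw_v(0)\ell(v)=\ell(0)=1$. Using $\sum_{u\sim v}\gamma_{uv}(u-v)=-w_v(0)v$, we obtain

$$\begin{aligned}
\sum_{u\sim v}\gamma'_{uv}\big(T(u)-T(v)\big)
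&=\sum_{u\sim v}\gamma_{uv}\Big(\ell(v)(u-v)-\big(a^\top(u-v)\big)v\Big)\\
&=-w_v(0)\big(\ell(v)-a^\top v\big)v\ =\ \lambda_v\big(0-T(v)\big).
\end{aligned}$$

This is (4) for $Q$ at the origin. Lemma 2 yields

$$f(0)=g(0)\ge\sum_v\lambda_v\,g(T(v))=\sum_vw_v(0)f(v).$$

The remaining statements follow from Theorem 2 by projecting (7) onto the $(x,\mu)$-space. □

For quadratic numerators, the hypothesis only has to be checked on the edges themselves.

**Corollary 1** *Let $f=\sum_{k=1}^rq_k/\ell_k$, where each $q_k$ is a polynomial of degree at most two and each $\ell_k$ is affine and positive on $P$. If every ratio $q_k/\ell_k$ is concave on every edge of $P$, then $f$ belongs to Class 2. In particular, $\mathrm{vex}_P[f]$ is vertex-polyhedral and $f$ attains its minimum at a vertex.*

*Proof* Consider one ratio $q/\ell$, with the notation of the previous proof. Since $T^{-1}(y)=y/(1-a^\top y)$, we have

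$$g(y)=(1-a^\top y)^2\,q\Big(\frac{y}{1-a^\top y}\Big),$$

which is a polynomial of degree at most two. By (9), $g$ is concave on the edges of $Q$. Its Hessian is constant, so $g$ is edge-concave on $Q$. The correspondence of segments established above shows that $q/\ell$ is $\ell$-edge-concave. □

By (9), the hypothesis amounts to one inequality for each ratio and each edge: the value at the midpoint is at least the average of the values at the endpoints.

The next example shows that Corollary 1 cannot be obtained by exhibiting a direction of concavity at each point.

*Example 3* Consider the hexagon $P=\{x\in[0,11]^3\mid x_1+x_2+x_3=21\}$ within its affine hull, and let

$$f(x)=\frac{x_1x_2}{12-x_3}+\frac{x_1x_3}{12-x_2}+\frac{x_2x_3}{12-x_1}.$$

The first ratio is a concave quadratic on the two edges where $x_3$ is fixed. It vanishes on the edges $x_1=0$ and $x_2=0$. On the edge $x_1=11$ it equals the concave function $11x_2/(2+x_2)$, and the edge $x_2=11$ is analogous. By symmetry, Corollary 1 applies. The vertices are the permutations of $(0,10,11)$, so that $\mathrm{vex}_P[f]\equiv55/6$.

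On the other hand, for $d_1+d_2+d_3=0$ we have

$$f(7+d_1,7+d_2,7+d_3)=\frac{147}{5}+\frac3{250}\|d\|^2+O(\|d\|^3).$$

Thus $f$ is strictly convex near the center of $P$ and has a strict local minimum there.

*Remark 1* It is not enough that the sum is concave on the edges. On $[0,1]^2$, the function

$$x_2(1-x_2)\Big(\frac1{1+x_1}+\frac1{2-x_1}-\frac32\Big)$$

vanishes on the boundary and takes the value $-1/24$ at the center.

### 3.2 Functions of additional variables

Let $Y\subseteq\mathbf R^{n_y}$ be compact and convex. Let $p_v(y)=p_v^0+A_vy$, with $v$ in a finite index set $V$, be affine maps whose values are the distinct vertices of a full-dimensional polytope $P(y)\subseteq\mathbf R^n$ for every $y\in Y$. This covers a fixed polytope, and more generally polytopes $\{x\mid Ax\le b+Cy\}$ whose normal fan does not depend on $y\in Y$.

Let $D:=\{(x,y)\mid y\in Y,\ x\in P(y)\}$, and let $w(x;y)$ denote the Wachspress coordinates of $P(y)$. We introduce variables $z_v$ for $w_v(x;y)$ and $\eta^v$ for $w_v(x;y)\,y$. The original variables are recovered by $y=\sum_v\eta^v$ and $x=\sum_v(z_vp_v^0+A_v\eta^v)$. For a function $f$ on $D$, we set

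$$\mathcal E_f:=\operatorname{conv}\big\{(z,\eta,\mu)\mid(x,y)\in D,\ z=w(x;y),\ \eta^v=z_vy\ \ (v\in V),\ \mu\ge f(x,y)\big\}.$$

**Theorem 6** *Assume that $f(\cdot,y)$ belongs to Class 2 on $P(y)$ for every $y\in Y$, and let $f_v(y):=f(p_v(y),y)$. Then*

$$\mathcal E_f=\Big\{(z,\eta,\mu)\ \Big|\ z\in\Delta_V,\ \ \eta^v\in z_vY\ \ (v\in V),\ \ \mu\ge\sum_{v:\,z_v>0}z_v\,\mathrm{vex}_Y[f_v]\Big(\frac{\eta^v}{z_v}\Big)\Big\}.$$

*Proof* Let $R$ denote the right-hand side, and let $R_v$ be its subset with $z=e_v$. The set $R_v$ is a copy of the epigraph of $\mathrm{vex}_Y[f_v]$. Hence it is the convex hull of those generating points of $\mathcal E_f$ that have $x=p_v(y)$. As the sets $R_v$ are convex, $R=\operatorname{conv}\bigcup_vR_v$. Therefore $R$ is convex and contained in $\mathcal E_f$.

Conversely, Theorem 5 shows that each generating point of $\mathcal E_f$ satisfies

$$\mu\ge f(x,y)\ge\sum_vz_vf_v(y)\ge\sum_vz_v\,\mathrm{vex}_Y[f_v](y).$$

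Since $\eta^v=z_vy$, this point lies in $R$. □

The description is explicit whenever each $f_v$ is convex, or is a concave function of one variable.

### 3.3 Comparison with available formulations

First, let $P$ and $Y$ be fixed boxes. Up to an affine change of variables, Theorems 2 and 6 then recover Theorems 1, 4 and 5 of [1]. By Theorem 4, a polynomial lifting like the one used there is possible only on products of simplices.

Second, the right-hand sides in Theorems 2 and 6 are the usual vertex and disjunctive formulations. The latter appears in [14, Lemma 1] for a fixed polytope and functions that are concave in $x$. What we add is that their variables can be identified with explicit functions of the original variables, the same for all of Class 2. This turns these formulations into simultaneous convex hulls, and it is how we obtain their validity for sums of ratios.

Finally, the number of variables grows with $|V|$, which may be exponential in $n$. Theorem 3 shows that this cannot be avoided when one lifting and a single inequality per function are required. We have not tested the formulations computationally.

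## Appendix

The continuity of the Wachspress coordinates up to the boundary is known (e.g., [18, Rem. 3.7]). We include a proof that covers non-simple polytopes.

**Lemma 3** *The map $w$ extends continuously from $\operatorname{int}P$ to $P$.*

*Proof* It suffices to show that $w(x)$ has a limit as $x\in\operatorname{int}P$ tends to a point $\bar x$ in the relative interior of a proper face $F$. Refine the normal fan of $P$ to a simplicial fan without new rays, and use it in (3). Let $\omega_B(x)$ be the term that belongs to the index set $B$. Set $I:=\{i\mid s_i(\bar x)=0\}$ and $r:=n-\dim F$.

The cones of the fan that are spanned by subsets of $I$ triangulate the $r$-dimensional normal cone of $F$. If $|B\cap I|<r$, there is therefore a $B'$ with $B'\cap I\supsetneq B\cap I$. Then $\omega_B/\omega_{B'}\to0$, so these terms do not affect the limit.

Group the remaining sets $B$ according to $J:=B\cap I$, where $|J|=r$. Let $\bar a_i$ be the orthogonal projection of $a_i$ onto the direction space of $F$. Within one group, the cones spanned by $\{\bar a_i\mid i\in B\setminus J\}$ triangulate the normal fan of $F$. Moreover, $\omega_B(x)$ equals

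$$\frac{|\det(\bar a_i)_{i\in B\setminus J}|}{\prod_{i\in B\setminus J}s_i(x)}$$

times a positive factor that depends only on $J$ and $x$. At $x=\bar x$, these fractions are the terms of (3) for the polytope $F$.

Hence the normalized vertex weights of each group converge to the Wachspress coordinates of $\bar x$ in $F$, extended by zeros (to $e_v$ if $F=\{v\}$). Up to an error that tends to zero, $w(x)$ is a convex combination of these normalized weight vectors. So it has the same limit. □

The last lemma describes the structure of linearizing liftings. It is used in Theorems 3 and 4.

**Lemma 4** *Let $K$ be a convex body, and let $\phi:K\to\mathbf R^k$ be a lifting that linearizes all polynomials that are concave on $K$. Then there is a set $X\subseteq K$ with $|X|\le k+1$ and $K=\operatorname{conv}X$ such that $S:=\operatorname{conv}\phi(K)$ is a simplex with vertices $\phi(p)$, $p\in X$. The barycentric coordinates $\lambda_p(x)$ of $\phi(x)$ in $S$ satisfy $\sum_p\lambda_p(x)p=x$, and (8) holds for every $f$ that is linearized by $\phi$. If $\phi$ is polynomial, then so are the $\lambda_p$, and $X$ is the vertex set of $K$.*

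*Proof* Let $\pi$ be an affine map with $\pi(\phi(x))=x$. In particular, $\phi$ is injective. The set $S$ is compact and its extreme points lie in $\phi(K)$. Let $X$ be the set of their preimages. Then $S=\operatorname{conv}\phi(X)$, and applying $\pi$ gives $K=\operatorname{conv}X$.

Assume that (1) holds for $f$ with the affine function $L$. Then $f\ge L\circ\phi$ on $K$. For $p\in X$, the point $(\phi(p),L(\phi(p)))$ is a convex combination, with positive coefficients, of points $(\phi(x^j),\mu_j)$ with $\mu_j\ge f(x^j)$. As $\phi(p)$ is extreme and $\phi$ is injective, all $x^j$ equal $p$. Hence $L(\phi(p))\ge f(p)$, and we conclude that

$$f\ge L\circ\phi\ \text{ on }K,\qquad f=L\circ\phi\ \text{ on }X.\tag{10}$$

Every polynomial is a difference of two polynomials that are concave on $K$. By (10), it agrees on $X$ with an affine function of $\phi$. Since polynomials interpolate arbitrary values on finite sets, every finite subset of $\phi(X)$ is affinely independent. Thus $|X|\le k+1$ and $S$ is a simplex. Applying $\pi$ to $\phi(x)=\sum_p\lambda_p(x)\phi(p)$ gives $\sum_p\lambda_p(x)p=x$. Applying $L$ to the same equation and using (10) gives (8).

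Now let $\phi$ be polynomial. Each $\lambda_p$ is an affine function of $\phi$ and hence a polynomial. Suppose that $q\in X$ is not a vertex of $K$, and choose $d\ne0$ with $q\pm d\in K$. The function $s\mapsto\lambda_p(q+sd)$ maps $[-1,1]$ into $[0,1]$ and takes the value $0$ or $1$ at $s=0$. Its derivative therefore vanishes at $s=0$. Differentiating $\sum_p\lambda_p(q+sd)\,p=q+sd$ at $s=0$ yields $d=0$, a contradiction. □
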